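# Calibration of exponential Lévy models from two strikes

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G51; 62G20; 91G20.

*Key words and phrases.* European option, term structure, jump diffusion, minimax rates, conditional stability, nonlinear inverse problem.

**Abstract.** We study the nonparametric calibration of an exponential Lévy model from option prices at only two strikes, fixed in forward moneyness, over an interval of maturities. Two strikes identify the model among all those with a diffusion component, while one strike does not. For jump diffusions of finite intensity with volatility bounded away from zero, we determine the cost of discarding all other strikes. Let $\gamma$ be the drift and $\sigma$ the volatility. If the jumps have two-sided exponential moments of an order exceeding $|\gamma|/\sigma^2$, the minimax rates on a fixed interval of positive maturities equal those for the entire option surface. If moreover the maturities reach down to zero, a jump density of smoothness $s$ has the exact rate $(\log\log\varepsilon^{-1}/\log\varepsilon^{-1})^s$ at noise level $\varepsilon$, almost the square of the rate for one complete smile. If the class allows $|\gamma|/\sigma^2$ to exceed the order of the moments, the rate for the jump density becomes doubly logarithmic.

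## 1 Introduction

Since Breeden and Litzenberger (1978), nonparametric inference from options has rested on varying the strike. A complete smile gives the law of the asset at maturity. In an exponential Lévy model

$$S_t=Se^{rt+X_t}\quad\text{with a Lévy process }X,\tag{1.1}$$

this law determines the dynamics. Belomestny and Reiß (2005) turned that fact into a statistical theory. With a diffusion component and noise of level $\varepsilon$, they showed that a jump density of smoothness $s$ has the minimax rate $(\log\varepsilon^{-1})^{-s/2}$. Their method takes the Fourier transform of the smile, so the strikes must eventually fill the whole line. Further maturities serve only to reduce the variance.

As they point out, however, quotes are dense only near the money. The aim of this paper is to find out how far maturities can replace strikes. We consider the extreme case where just two values of the forward moneyness are quoted. These may be arbitrarily close to each other.

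Our main result concerns jump diffusions of finite intensity with volatility bounded away from zero. Under a moment condition, two term structures on a fixed interval of positive maturities give the same minimax rates as the entire option surface over that interval. This holds for the volatility, the drift, the intensity and the jump density. For the jump density we also find the exact rate as the shortest maturity decreases to zero. In the limit it is almost the square of the rate for one complete smile. The number two is minimal: for every strike there is a continuum of jump diffusions with identical prices at all maturities.

The moment condition requires exponential moments of an order larger than $|\gamma|/\sigma^2$. It plays no role when a whole smile is observed, but for two strikes it marks a threshold. Once the class allows $|\gamma|/\sigma^2$ to exceed the order of the moments, the minimax risk for the jump density lies between two negative powers of $\log\log\varepsilon^{-1}$, although the model remains identifiable.

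The proofs view a term structure as a Laplace transform along the curve on which the cumulant function of $X$ is real. This curve depends on the unknown model. Each strike gives one real equation for each of its points, and two strikes locate them.

Nonparametric calibration of (1.1) goes back to Cont and Tankov (2004). The spectral method was developed further by Söhl (2014) for confidence sets and by Trabs (2014, 2015) for infinite activity. Qin and Todorov (2019) recover the jump density from smiles of vanishing maturity. The asymptotic theory in the last four papers requires a growing number of strikes. Prices at a fixed strike have mostly been studied as a direct problem; see Andersen and Lipton (2013) for short maturities and for the saddle point method at long maturities, on which our identification argument builds.

The closest uniqueness results come from fluctuation theory. Chaumont and Doney (2020) proved under additional conditions, and Kwaśnicki (2020) in general, that a random walk charging $(0,\infty)$ is determined by its marginal laws on that half-line. This corresponds to a half-line of strikes and gives no rates. The curve mentioned above appears as the *spine* in Kwaśnicki (2019), for processes with completely monotone jumps. Our last step, from the cumulant function on a frequency band to the triplet, is that of Belomestny and Reiß (2005).

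Section 2 describes the model and Section 3 the identification and the estimator. The risk bounds are stated in Section 4, and Section 5 concludes. Sections 6 and 7 prove the upper and lower bounds. The Appendix treats a single strike.

## 2 The model

### 2.1 The exponential Lévy model and option prices

We work under the pricing measure, so that $e^{X_t}$ is a martingale. The cumulant function

$$\Psi(z):=\log\mathbb E[e^{zX_1}],\qquad 0\le\operatorname{Re}z\le1,$$

is analytic inside this strip and satisfies $\Psi(0)=\Psi(1)=0$. Write $\mathcal Lf(z):=\int e^{zy}f(y)\,dy$ and $\mathcal Ff(u):=\mathcal Lf(iu)$. For a jump diffusion with volatility $\sigma$, drift $\gamma$, jump density $\nu$ and intensity $\lambda=\int\nu<\infty$ we have

$$\Psi(z)=\tfrac{\sigma^2}2z^2+\gamma z-\lambda+\mathcal L\nu(z).\tag{2.1}$$

As in Belomestny and Reiß (2005), we estimate the weighted density $\mu(y):=e^y\nu(y)$. For $\sigma>0$, the vertex of the quadratic part of (2.1) is

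$$z_*:=-\frac\gamma{\sigma^2}=\frac12+\frac1{\sigma^2}\int(e^y-1)\nu(y)\,dy.\tag{2.2}$$

By a *strike* we always mean a value $x$ of the logarithmic forward moneyness. The contract of maturity $t$ then has exercise price $Se^{rt+x}$. Let $\mathcal O(x,t)$ be the price, divided by $S$, of the call if $x\ge0$ and of the put if $x<0$. It is equivalent to know

$$M(x,t):=\mathbb E[e^{X_t}\wedge e^x]=1\wedge e^x-\mathcal O(x,t).$$

Laplace inversion of $y\mapsto e^y\wedge e^x$ gives the pricing formula (Carr and Madan 1999, Lewis 2001)

$$M(x,t)=\frac1{2\pi i}\int_{(a)}e^{t\Psi(z)}g_x(z)\,dz,\qquad g_x(z):=\frac{e^{(1-z)x}}{z(1-z)}.\tag{2.3}$$

Here $(a)$ is the line $\operatorname{Re}z=a\in(0,1)$, oriented upwards.

### 2.2 The observations

Fix strikes $x_1\ne x_2$ and times $0<T_0<T$. We observe

$$dZ_j(t)=\mathcal O(x_j,t)\,dt+\varepsilon\,dW_j(t),\qquad t\in[\tau,T],\quad j=1,2,\tag{2.4}$$

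with independent Brownian motions $W_1,W_2$. The shortest maturity $\tau\in[0,T_0]$ may depend on $\varepsilon$. We put

$$\ell:=\log(\varepsilon^{-1}),\qquad H(z):=\frac{g_{x_2}(z)}{g_{x_1}(z)}=e^{(1-z)(x_2-x_1)}.$$

A tilde marks the quantities of a second model.

## 3 The estimation from two strikes

### 3.1 Identification

In this subsection the jump activity may be infinite.

**Assumption 1.** *Either $\sigma>0$, or the Lévy measure has a non-zero absolutely continuous part.*

**Proposition 3.1.**

(a) *If two models satisfy Assumption 1 and their prices at $x_1$ and $x_2$ agree for all large maturities, then they coincide. If $\sigma,\tilde\sigma>0$, agreement on any interval of maturities suffices.*

(b) *For every $x\in\mathbb R$ and $\sigma,\lambda>0$ there is a continuum of jump diffusions with volatility $\sigma$ and intensity $\lambda$ whose prices at $x$ agree for all maturities.*

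Part (b) is proved in the Appendix. For (a) we need two facts, which will be used again in Section 6.

**Lemma 3.2.** *The map $(a,a')\mapsto\big(\int_a^{a'}g_{x_1},\int_a^{a'}g_{x_2}\big)$ is injective on $\{0<a<a'<1\}$. Its inverse is Lipschitz on the image of any compact subset.*

*Proof.* Take two different intervals with equal $g_{x_1}$-mass. Neither contains the other. Removing their intersection leaves two intervals of equal positive $g_{x_1}$-mass, one to the left of the other. Their $g_{x_2}$-masses differ because $H$ is strictly monotone. The Jacobian has modulus $g_{x_1}(a)g_{x_1}(a')|H(a)-H(a')|>0$, which gives the second claim. □

The second fact concerns the Laplace transform in the maturity. On $[0,1]$ the strictly convex function $\Psi$ attains its minimum $\omega_0$ at an interior point $z_0$. By (2.3), $M(x,t)=O(e^{t\omega_0})$ and

$$\Lambda_x(\omega):=\int_0^\infty e^{-\omega t}M(x,t)\,dt=\frac1{2\pi i}\int_{(z_0)}\frac{g_x(z)}{\omega-\Psi(z)}\,dz,\qquad\omega>\omega_0.$$

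On a small disc $|z-z_0|\le\delta$, the function $\Psi-\omega_0$ is the square of a univalent function. We call its inverse $\xi$, so that

$$\Psi(\xi(w))=\omega_0+w^2,\qquad\xi(0)=z_0,\quad\xi'(0)>0.$$

Moreover,

$$\omega_0-\operatorname{Re}\Psi(z_0+iu)=\tfrac{\sigma^2}2u^2+\int(1-\cos uy)e^{z_0y}\,\nu(dy).$$

By Assumption 1 and the Riemann–Lebesgue lemma, this is bounded away from zero for $|u|\ge\delta$. Hence there is $\rho>0$ with $|\Psi-\omega_0|\ge2\rho^2$ on the boundary of the disc and on the part of the line $(z_0)$ outside it.

Now replace the vertical diameter of the disc by the right semicircle. For $\omega=\omega_0+w^2$ with $0<w<\rho$, only the pole $\xi(w)$ is crossed. Thus

$$\Lambda_x(\omega_0+w^2)=\frac{g_x(\xi(w))\,\xi'(w)}{2w}+B_x(\omega_0+w^2),\tag{3.1}$$

where $B_x$ is analytic and bounded for $|\omega-\omega_0|<\rho^2$. The right-hand side extends analytically to $0<|w|<\rho$. Its odd part is

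$$\frac{J_x'(w)}{4w},\qquad\text{where }J_x(w):=\int_{\xi(-w)}^{\xi(w)}g_x(z)\,dz.\tag{3.2}$$

*Proof of Proposition 3.1(a).* The differences $\Lambda_{x_j}-\tilde\Lambda_{x_j}$ extend to entire functions. By (3.1), $\Lambda_x(\omega)\to\infty$ as $\omega\downarrow\omega_0$, so $\omega_0=\tilde\omega_0$. Taking odd parts in $w$ gives $J_{x_j}=\tilde J_{x_j}$ for $j=1,2$. Lemma 3.2 yields $\xi=\tilde\xi$ near zero, and therefore $\Psi=\tilde\Psi$.

If $\sigma>0$, then $\Psi(\frac12+iu)=-\frac{\sigma^2}2u^2+o(u^2)$. So (2.3) is analytic for $\operatorname{Re}t>0$, which proves the second assertion. □

### 3.2 The procedure

Let $\mathcal G$ be a class of triplets. We measure the distance between two pairs of term structures by the larger of their two $L^2([\tau,T])$-distances.

(a) Divide $[\tau,T]$ into $\lceil\varepsilon^{-1}\rceil$ equal cells. On each cell, estimate $\mathcal O(x_j,\cdot)$ by the increment of $Z_j$ divided by the cell length.

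(b) Fix a sequence in $\mathcal G$ whose term structures are dense among those of $\mathcal G$. Take the first element whose distance from the estimate in (a) is within $\varepsilon$ of the infimum. Denote its parameters by $\hat\sigma^2,\hat\gamma,\hat\lambda,\hat\mu$.

The analysis uses only that the fitted model lies in $\mathcal G$ and reproduces both term structures up to a power of $\varepsilon$.

## 4 Risk bounds

### 4.1 Mathematical results

**Definition 4.1.** *Fix an integer $s\ge1$, numbers $0<\sigma_{\min}<\sigma_{\max}$, $b\ge2$ and $R>0$, and a compact interval $I$ of positive length. The class $\mathcal G_s$ consists of all triplets in (2.1) with $\Psi(1)=0$ and*

$$\sigma\in[\sigma_{\min},\sigma_{\max}],\qquad z_*\in I,\qquad\int e^{b|y|}\nu(y)\,dy\le R,$$

$$\max_{0\le k\le s}\|\mu^{(k)}\|_{L^2}\le R,\qquad\|\mu^{(s)}\|_{L^\infty}\le R.$$

*We call the class regular if $I\subset(-b,b)$.*

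The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote bounds up to constants for all small $\varepsilon$. These constants, like $c,C>0$, may depend on the class, the strikes, $T_0$ and $T$, but not on $\varepsilon$ or $\tau$. For $q=\sigma^2,\gamma,\lambda,\mu$ we put $s_q=s+3,\ s+2,\ s+1,\ s$, respectively. The loss $\|\cdot\|$ is the absolute value, or the $L^2(\mathbb R)$-norm for $\mu$. Finally, set

$$U:=\begin{cases}\min\{(\ell/\tau)^{1/2},\ \ell/\log\ell\}&\text{if }\mathcal G_s\text{ is regular},\\ \log\ell&\text{otherwise}.\end{cases}\tag{4.1}$$

The central result is a deterministic stability estimate.

**Theorem 4.2.** *For every $n\in\mathbb N$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\tau\in[0,T_0]$ and two triplets in $\mathcal G_s$ satisfy*

$$\max_{j=1,2}\|\mathcal O(x_j,\cdot)-\tilde{\mathcal O}(x_j,\cdot)\|_{L^2([\tau,T])}\le\varepsilon,\tag{4.2}$$

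*then*

$$\sup_{|u|\le cU}|\Psi(1+iu)-\tilde\Psi(1+iu)|\le\ell^{-n}.\tag{4.3}$$

*Moreover, (4.2) implies $\|q-\tilde q\|\lesssim U^{-s_q}$ for $q\in\{\sigma^2,\gamma,\lambda,\mu\}$.*

**Theorem 4.3.** *The estimators of Section 3.2 with $\mathcal G=\mathcal G_s$ satisfy*

$$\sup_{\mathcal G_s}\mathbb E[\|\hat q-q\|^2]^{1/2}\lesssim U^{-s_q},\qquad q\in\{\sigma^2,\gamma,\lambda,\mu\}.$$

Let $\mathcal R_q:=\inf_{\hat q}\sup_{\mathcal G_s}\mathbb E[\|\hat q-q\|^2]^{1/2}$ denote the minimax risk in the model (2.4).

**Theorem 4.4.** *Let $R$ be sufficiently large in terms of the other parameters of the class.*

(a) *For $\tau>0$ and all four quantities, $\mathcal R_q\gtrsim(\ell/\tau)^{-s_q/2}$. This remains true if we also observe, in white noise of level $\varepsilon$, the whole surface on $\mathbb R\times[\tau,T]$ and the whole smile at one maturity in $[\tau,T]$.*

(b) *For all $\tau\in[0,T_0]$, $\mathcal R_\mu\gtrsim(\ell/\log\ell)^{-s}$. This remains true for any fixed finite set of strikes.*

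(c) *If $I\not\subset[-b,b]$, there is $C<\infty$ such that $\mathcal R_\mu\gtrsim(\log\ell)^{-C}$ for all $\tau\in[0,T_0]$.*

For large $R$, the two theorems give the following minimax rates from two strikes.

| Class | Shortest maturity | Minimax risk |
|---|---|---|
| $I\subset(-b,b)$ | $\tau\ge(\log\ell)^2/\ell$ | $\mathcal R_q\sim(\tau/\ell)^{s_q/2}$ for all four $q$, as for the whole surface |
| $I\subset(-b,b)$ | $\tau\le(\log\ell)^2/\ell$ | $\mathcal R_\mu\sim(\log\ell/\ell)^s$ |
| $I\not\subset[-b,b]$ | any $\tau\in[0,T_0]$ | $(\log\ell)^{-C}\lesssim\mathcal R_\mu\lesssim(\log\ell)^{-s}$ |

### 4.2 Discussion

For fixed $\tau>0$, the first row shows exactly the four rates that Belomestny and Reiß (2005) obtain from a complete smile. The reason is (4.3): two strikes recover $\Psi$ on a band of frequencies of the same order as their spectral cut-off. Shorter maturities widen this band. Additional strikes cannot improve the rates until $\tau$ falls below the order $(\log\ell)^2/\ell$.

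The threshold has a geometric explanation. At high frequencies, the curve on which $\Psi$ is real has the asymptote $\operatorname{Re}z=z_*$. In a regular class this line lies inside the strip where $\Psi$ is analytic, so the contour in (2.3) can be moved onto the curve. Otherwise our upper bound uses only the neighbourhood of $z_0$ and continues analytically from there, at the price of a second logarithm. Theorem 4.4(c) shows that this price is unavoidable.

For bounded or Gaussian jumps every $b$ is available, so the class can be chosen regular. For exponential tails the condition is restrictive. The Kou (2002) model simulated by Belomestny and Reiß has $z_*\approx-42$, while its exponential moments are finite only on $(-4,8)$.

White noise is not essential for the upper bounds. Suppose that both strikes are quoted at $N$ equidistant maturities in $[\tau,T]$, with independent centred errors of bounded variance. Averaging over $\lceil\sqrt N\rceil$ cells in step (a) gives a mean squared $L^2$-error of order $N^{-1/2}$. The proof of Theorem 4.3 then applies with $\ell=\log N$.

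We make no optimality claim for $\sigma^2,\gamma,\lambda$ outside the first row of the table. The exact exponent in the third row remains open, as does the boundary case where $I\subset[-b,b]$ contains $b$ or $-b$.

## 5 Conclusion

In an exponential Lévy model, maturities can take over the role of strikes. Under Assumption 1, two term structures identify the model. On regular classes of jump diffusions and a fixed interval of positive maturities, they are as informative as the whole surface in terms of minimax rates. This equivalence depends on the size of $|\gamma|/\sigma^2$ relative to the tails of the jumps. Our estimator solves a nonconvex fitting problem, and it would be valuable to have a fast algorithm with the same guarantees.

## 6 Proof of the upper bounds

In Sections 6.1–6.4 we consider two triplets in $\mathcal G_s$ that satisfy (4.2) with small $\varepsilon$. Uniformly over the class,

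$$\Psi(z)=\tfrac{\sigma^2}2(z-z_*)^2+O(1),\qquad|\operatorname{Re}z|\le b.\tag{6.1}$$

In particular, $\Xi(z):=(\Psi(z)-\tilde\Psi(z))/(z+b+1)^2$ is uniformly bounded on this strip and analytic in its interior.

### 6.1 Propagation of smallness

We use the following standard consequence of the two-constants theorem and Beurling's projection theorem; see Ransford (1995, Chapter 4).

**Lemma 6.1.** *Let $\Omega\subset\mathbb C$ be a bounded domain, $\mathcal C\subset\Omega$ compact and $d>0$. There is $\vartheta\in(0,1)$ such that*

$$\sup_{\mathcal C}|F|\le\big(\sup_E|F|\big)^\vartheta$$

*for every analytic $F$ on $\Omega$ with $|F|\le1$ and every connected compact set $E\subset\mathcal C$ of diameter at least $d$.*

**Lemma 6.2.** *As $\varepsilon\to0$, we have uniformly $|\sigma-\tilde\sigma|+|z_*-\tilde z_*|+|\omega_0-\tilde\omega_0|\to0$.*

*Proof.* Take any sequence of pairs with $\varepsilon\to0$. Along a subsequence the volatilities and drifts converge, and the jump measures converge weakly. By the moment bound, the cumulant functions converge locally uniformly on $|\operatorname{Re}z|<b$. The limits belong to martingale models with positive volatility and finite jump measure.

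By (2.3), the two limits have equal prices on $\{x_1,x_2\}\times[T_0,T]$. Proposition 3.1(a) shows that their cumulant functions agree. Since the jump parts are bounded on the strip, their volatilities and drifts agree too. □

**Lemma 6.3.** *There is $A\ge1$ such that, for $\max(\tau,\ell^{-2})\le\theta\le T_0$, $Y\ge\theta$ and all complex $t$ with $\operatorname{Re}t\ge\theta$ and $|t|\le6Y$,*

$$|M(x_j,t)-\tilde M(x_j,t)|\lesssim\exp\big(CY^2/\theta-c\,\ell\,(\theta/Y)^A\big).$$

*Proof.* From $\Psi(\frac12+iu)=-\frac{\sigma^2}2u^2+O(1+|u|)$ and (2.3) we get $|M(x_j,t)|\lesssim\exp(C|t|^2/\operatorname{Re}t)$. Let $F$ be $(M-\tilde M)(x_j,\cdot)$ divided by $C\exp(CY^2/\theta)$. For any fixed $C'$ and suitable $C$, we have $|F|\le1$ on $\{\operatorname{Re}t\ge\theta/C',\ |t|\le C'Y\}$.

The interval $E=[\theta,\theta T/T_0]$ lies in $[\tau,T]$, and Cauchy's estimate gives $|F'|\lesssim\theta^{-1}$ on it. Hence

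$$\sup_E|F|^3\lesssim\theta^{-1}\|F\|_{L^2(E)}^2\lesssim\varepsilon.$$

Join $\theta$ to $|t|$ along the real axis, and $|t|$ to $t$ along the circle about zero. In the hyperbolic metric of the right half-plane, this path has length $O(1+\log(Y/\theta))$. A hyperbolic neighbourhood of fixed radius stays in the region above if $C'$ is large.

Apply Lemma 6.1 first to $E$, and then along a chain of hyperbolic discs of fixed radius that covers the path. By conformal invariance, each step raises the bound to a fixed power. This gives $|F(t)|\le\varepsilon^{c(\theta/Y)^A}$. □

We fix $\alpha:=1/(A+3)$. For $\theta=T_0$ and $Y=\ell^\alpha$, the bound of Lemma 6.3 is $O(\exp(-c\ell^{3\alpha}))$.

### 6.2 Proof of (4.3) with $U=\log\ell$

This part holds for every $I$. The functions $\Psi$ are uniformly bounded near $[0,1]$. They satisfy $\Psi''\ge\sigma_{\min}^2$ on $[0,1]$, and so $\omega_0\le-\sigma_{\min}^2/8$. Thus $z_0$ stays away from $0$ and $1$. The numbers $\delta,\rho$ and the bound on $B_x$ in Section 3.1 can therefore be chosen uniformly over $\mathcal G_s$.

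By Lemma 6.2 we may assume $|\omega_0-\tilde\omega_0|\le\rho^2/32$. On the annulus $\rho/4<|w|<\rho/2$ put

$$\omega:=\omega_0+w^2,\qquad\tilde w:=w\big(1+(\omega_0-\tilde\omega_0)/w^2\big)^{1/2}.$$

Then $\tilde w$ is odd and analytic in $w$, and $\omega=\tilde\omega_0+\tilde w^2$. For $x\in\{x_1,x_2\}$ define

$$F(w):=\frac{g_x(\xi(w))\xi'(w)}{2w}-\frac{g_x(\tilde\xi(\tilde w))\tilde\xi'(\tilde w)}{2\tilde w}+(B_x-\tilde B_x)(\omega)-\int_0^{\ell^\alpha}e^{-\omega t}(M-\tilde M)(x,t)\,dt.$$

This function is analytic and uniformly bounded on the annulus. For the integral, use $0\le M,\tilde M\le1$ on $[0,T_0]$ and Lemma 6.3 on $[T_0,\ell^\alpha]$. For positive $w$, formula (3.1) gives

$$F(w)=\int_{\ell^\alpha}^\infty e^{-\omega t}(M-\tilde M)(x,t)\,dt=O(e^{-c\ell^\alpha}).$$

By Lemma 6.1, a bound of this form holds on the whole annulus $\rho/3\le|w|\le2\rho/5$.

Since $d\tilde w/dw=w/\tilde w$, formula (3.2) shows that the odd part of $F$ is

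$$\frac1{4w}\,\frac d{dw}\big(J_x(w)-\tilde J_x(\tilde w)\big).$$

The function in brackets is odd. Integrating its derivative along a semicircle from $-w$ to $w$ gives $J_x(w)-\tilde J_x(\tilde w)=O(e^{-c\ell^\alpha})$. Lemma 3.2 now yields $\xi(w)-\tilde\xi(\tilde w)=O(e^{-c\ell^\alpha})$ for $w\in[\rho/3,2\rho/5]$.

Because $\Psi(\xi(w))=\omega=\tilde\Psi(\tilde\xi(\tilde w))$, we conclude that $\Xi=O(e^{-c\ell^\alpha})$ on a real interval whose length is bounded below. Applying Lemma 6.1 $O(1+|u|)$ times along the strip gives

$$|\Xi(1+iu)|\lesssim\exp\big(-c\ell^\alpha e^{-C|u|}\big).$$

This proves (4.3) for $|u|$ up to a small multiple of $\log\ell$.

### 6.3 Proof of (4.3) for regular classes

*Step 1: a Laplace representation.* Let $4d_0$ be the distance of $I$ from $\{-b,b\}$. Put $d_1:=d_0\sigma_{\min}$ and

$$\mathcal P:=\{p:\ \operatorname{Re}p\ge p_0,\ |\operatorname{Im}p|\le d_1\},\qquad z_p:=z_*+i\sqrt2\,p/\sigma.$$

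For $p\in\mathcal P$, the disc $|z-z_p|\le d_0$ lies in $|\operatorname{Re}z|\le b-d_0$. On its boundary, $|\frac{\sigma^2}2(z-z_*)^2+p^2|\gtrsim|p|$. If $p_0$ is large, (6.1) and Rouché's theorem give a unique point $\zeta(p)$ in the disc with

$$\Psi(\zeta(p))=-p^2,\qquad\text{and}\qquad\zeta(p)=z_*+i\sqrt2\,p/\sigma+O(|p|^{-1}).\tag{6.2}$$

It depends analytically on $p$, and we may assume $\operatorname{Im}\zeta\ge2$.

Let $G_x$ be the primitive of $g_x$ on $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ with $G_x(\frac12)=0$. It is bounded on $\{|\operatorname{Re}z|\le b,\ |\operatorname{Im}z|\ge1\}$.

Deform the upper half of the contour in (2.3) into the polygon through $\frac12$, $\frac12+i$ and $\zeta(p_0)$, followed by the curve $\zeta(p)$, $p\ge p_0$. Deform the lower half into the mirror image. The Gaussian decay of $e^{t\Psi}$ justifies this. Integration by parts replaces $e^{t\Psi}g_x\,dz$ by $-te^{t\Psi}G_x\,d\Psi$, and we obtain

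$$\frac{M(x,t)}t=\int e^{-tv}\,m_x(dv)+\int_{p_0^2}^\infty e^{-tv}N_x(\sqrt v)\,dv,\qquad N_x(p):=\frac1\pi\operatorname{Im}G_x(\zeta(p)).\tag{6.3}$$

The complex measure $m_x$ comes from the polygonal part. It has uniformly bounded total variation and is supported in a fixed disc $|v|\le C_0$. The formula $(G_x(\zeta(p))-\overline{G_x(\zeta(\bar p))})/(2\pi i)$ extends $N_x$ to a uniformly bounded analytic function on $\mathcal P$. By analyticity, (6.3) holds for $\operatorname{Re}t>0$.

*Step 2: inversion.*

**Lemma 6.4.** *There is a constant $p_1$, and for every $n$ a constant $c_2>0$, such that for small $\varepsilon$*

$$|N_{x_j}(p)-\tilde N_{x_j}(p)|\le\ell^{-n},\qquad p_1\le p\le c_2U,\quad j=1,2.$$

*Proof.* Write $f=N_{x_j}-\tilde N_{x_j}$, $m=m_{x_j}-\tilde m_{x_j}$ and $D(t)=(M-\tilde M)(x_j,t)/t$. Take $\theta,Y$ as in Lemma 6.3 with $pY\ge1$, and let $p\ge p_1$ with $p_1$ large. Define

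$$K(v):=\frac{\sin(Yv)}{\pi v}\,e^{-Yv^2/p^2},\qquad\mathcal K:=\int K(v-p^2)\,m(dv)+\int_{p_0^2}^\infty K(v-p^2)f(\sqrt v)\,dv.$$

We first compare $\mathcal K$ with $f(p)$. The measure $m$ and the real range $|v-p^2|>p^2/2$ contribute $O(e^{-Yp^2/4})$. The rest is

$$\int_{-p^2/2}^{p^2/2}\frac{e^{iYv}-e^{-iYv}}{2\pi iv}\,e^{-Yv^2/p^2}f\big(\sqrt{p^2+v}\big)\,dv.$$

The last factor is analytic and bounded on the rectangle $|\operatorname{Re}v|\le p^2/2$, $|\operatorname{Im}v|\le d_1p$. Indent the path at zero. Then move the term with $e^{iYv}$ to the upper half of the boundary and the other term to the lower half.

The residue gives $f(p)$. The horizontal sides contribute $O(p\,e^{-d_1pY+d_1^2Y})$ and the vertical sides $O(e^{-Yp^2/4+d_1^2Y})$. Therefore

$$|\mathcal K-f(p)|\lesssim p\,e^{-d_1pY/2}.\tag{6.4}$$

Next we express $\mathcal K$ through $D$. With $\beta=Y/p^2$ we have, for all complex $v$,

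$$K(v)=\frac1{2\pi\sqrt{4\pi\beta}}\int_{-Y}^Y\int_{\mathbb R}e^{(\theta+iy)^2/(4\beta)}\,e^{-(\theta+iy+iy')v}\,dy\,dy'.$$

Fubini's theorem, (6.3) and $\theta^2/(4\beta)\le\theta p^2$ give

$$|\mathcal K|\lesssim Ye^{2\theta p^2}\sup_{|y'|\le Y}\ \beta^{-1/2}\int_{\mathbb R}e^{-y^2/(4\beta)}\,|D(\theta+iy+iy')|\,dy.$$

For $|y|>4Y$ we have $y^2/(4\beta)\ge p^2|y|$, while (6.3) shows $|D|\lesssim\theta^{-1}e^{2C_0|y|}$. If $p^2\ge16C_0$, the integrand in this range is thus $O(\theta^{-1}e^{-3Yp^2}e^{-y^2/(32\beta)})$. For $|y|\le4Y$ we use Lemma 6.3. Together with (6.4), this yields

$$|f(p)|\lesssim p\,e^{-d_1pY/2}+\frac Y\theta e^{-Yp^2}+\frac Y\theta\exp\Big(2\theta p^2+\frac{CY^2}\theta-c\ell\Big(\frac\theta Y\Big)^A\Big).\tag{6.5}$$

For $p\le\ell^\alpha$ choose $\theta=T_0$ and $Y=\ell^\alpha$. Then (6.5) is $O(e^{-c\ell^\alpha})$.

For $\ell^\alpha<p\le c_2U$ choose $\theta=Y=\min(T_0,c_1\ell/p^2)$, with $c_1$ so small that the last term is $O(e^{-c\ell})$. If $c_2^2\le c_1$, then $\theta\ge\max(\tau,\ell^{-2})$ by (4.1). Furthermore,

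$$pY\ge\min\big(T_0\ell^\alpha,\ (c_1/c_2)\log\ell\big).$$

The first two terms are therefore $o(\ell^{-n})$ if $c_2$ is small enough. □

*Step 3: locating the curve.* Apply Lemma 6.4 with an exponent $n'>3$. For real $p\in[p_1,c_2U]$ put $\Delta(p):=\tilde\zeta(p)-\zeta(p)$. Within distance one of $\zeta(p)$ we have $|g_{x_j}|\sim p^{-2}$ and $|g_{x_j}'|\lesssim p^{-2}$. So whenever $|\Delta|\le1$,

$$\big|\operatorname{Im}\big(g_{x_j}(\zeta)\Delta\big)\big|\lesssim\ell^{-n'}+p^{-2}|\Delta|^2,\qquad j=1,2.$$

Call $p$ *good* if $|\sin((x_2-x_1)\operatorname{Im}\zeta(p))|\ge\frac12$. Up to sign, this is the sine of the angle between $g_{x_1}(\zeta)$ and $g_{x_2}(\zeta)$. At a good point the two inequalities therefore give $|\Delta|\lesssim p^2\ell^{-n'}+|\Delta|^2$. Hence there is a constant $\delta_0\in(0,1]$ such that

$$p\text{ good and }|\Delta(p)|\le\delta_0\quad\Longrightarrow\quad|\Delta(p)|\lesssim\ell^{2-n'}.\tag{6.6}$$

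By (6.2) and continuity, there is a constant $l_0$ such that every interval of length $l_0$ in $[p_1,\infty)$ contains an interval of good points over which $\operatorname{Im}\zeta$ varies by $2\pi/(3|x_2-x_1|)$.

It remains to verify $|\Delta|\le\delta_0$. By (6.2), $\Delta(p)=a(p)+O(p^{-1})$ with the affine function

$$a(p):=\tilde z_*-z_*+i\sqrt2\,p\,(\tilde\sigma^{-1}-\sigma^{-1}).$$

Fix $p_2\ge p_1$ such that $|\Delta-a|\le\delta_0/8$ for $p\ge p_2$. By Lemma 6.2, for small $\varepsilon$ we have $|a(p_2)|<\delta_0/4$ and $|a'|<\delta_0/(4l_0)$.

Suppose that $|a|>\delta_0/2$ somewhere in $[p_2,c_2U]$. Then $\delta_0/4\le|a|\le\delta_0/2$ on a subinterval of length $l_0$. At a good point of this subinterval, $\delta_0/8\le|\Delta|\le\delta_0$, which contradicts (6.6). Thus $|\Delta|\le\delta_0$ on all of $[p_2,c_2U]$.

At every good point of this range we now have

$$|(\tilde\Psi-\Psi)(\zeta(p))|=|\tilde\Psi(\zeta(p))-\tilde\Psi(\tilde\zeta(p))|\lesssim p\,|\Delta(p)|\lesssim\ell^{3-n'}.$$

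For small $c$, each point $1+iu$ with $0\le u\le cU$ lies within bounded distance of an arc on which this bound holds. These arcs lie in $|\operatorname{Re}z|\le b-d_0$ and their diameters are bounded below. Applying Lemma 6.1 to $\Xi$ in translates of a fixed rectangle gives

$$|(\Psi-\tilde\Psi)(1+iu)|\lesssim\ell^{2+\vartheta(3-n')}.$$

Here $\vartheta$ does not depend on $n'$, so (4.3) follows by taking $n'$ large. Negative $u$ are covered by conjugation.

### 6.4 End of the proof of Theorem 4.2

Use (4.3) with $n=s+1$, and write $V=cU$ and $m=\mu-\tilde\mu$. By (2.1),

$$(\Psi-\tilde\Psi)(1+iu)=a_0+a_1u+a_2u^2+\mathcal Fm(u).$$

The coefficients $a_2,a_1,a_0$ are the differences between the two models of $-\sigma^2/2$, $i(\sigma^2+\gamma)$ and $\sigma^2/2+\gamma-\lambda$.

Choose $w_k\in C_c^\infty((\frac12,1))$ with $\int u^jw_k(u)\,du=\mathbf 1_{\{j=k\}}$ for $j,k\in\{0,1,2\}$. Then

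$$\int\mathcal Fm(Vu)\,w_k(u)\,du=V^{-s}\int m^{(s)}(y)\,\mathcal F\big[w_k(u)/(-iu)^s\big](Vy)\,dy=O(V^{-s-1}).$$

Since $V\lesssim\ell$, it follows that $|a_k|\lesssim V^{-s-1-k}$. This gives the bounds for $\sigma^2$, $\gamma$ and $\lambda$. It also gives $|\mathcal Fm|\lesssim V^{-s-1}$ on $[-V,V]$. Finally, $\int_{|u|>V}|\mathcal Fm|^2\lesssim V^{-2s}$, so Plancherel's identity yields $\|m\|_{L^2}\lesssim V^{-s}$. □

### 6.5 Proof of Theorem 4.3

Since $b\ge2$, we have for $0\le h\le T$

$$|\mathcal O(x,t+h)-\mathcal O(x,t)|\le\mathbb E|e^{X_h}-1|\le(e^{h\Psi(2)}-1)^{1/2}\lesssim h^{1/2}.$$

The estimate in step (a) therefore has integrated squared bias $O(\varepsilon)$. Its integrated variance is $\varepsilon^2\lceil\varepsilon^{-1}\rceil=O(\varepsilon)$. Outside an event of probability $O(\varepsilon^{1/2})$, it is within $\varepsilon^{1/4}$ of the true term structures.

The fitted term structures are then within $2\varepsilon^{1/4}+\varepsilon\le\varepsilon^{1/5}$ of the true ones. Apply Theorem 4.2 with $\varepsilon^{1/5}$ in place of $\varepsilon$, which changes $U$ by a bounded factor. All losses are bounded on $\mathcal G_s$, so the exceptional event is negligible. □

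## 7 Proof of the lower bounds

If the observed price functions of two triplets have $L^2$-distance $O(\varepsilon)$, the Kullback–Leibler divergence between the laws of the observations is bounded. The minimax risk is then at least a constant times $\|q-\tilde q\|$ (Tsybakov 2009, Theorem 2.2). We construct such pairs near a fixed triplet.

Take $\sigma_0\in(\sigma_{\min},\sigma_{\max})$, an interior point $z_*$ of $I$, and $b_1>b$. Put

$$f:=e^{-b_1|\cdot|}*\chi,\qquad\nu_0:=c_+f(\cdot-y_*)+c_-f(\cdot+y_*).$$

In Sections 7.1 and 7.2, $\chi$ is the standard normal density. Then $f(y)\sim e^{-b_1|y|}$, and all derivatives of $f$ are $O(e^{-b_1|y|})$. For large $y_*$, the two terms contribute with opposite signs to the integral in (2.2). We choose $c_\pm>0$ so that (2.2) gives the prescribed $z_*$. For large $R$, this triplet satisfies all inequalities of Definition 4.1 strictly. Let $\Psi_0$ be its cumulant function.

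We perturb $\nu_0$ to $\nu_0+k$, possibly change the volatility, and adjust the drift to keep the martingale condition. The new cumulant function is

$$\Psi_0+E-\Pi E.\tag{7.1}$$

Here $E(z)$ equals $\frac12(\sigma^2-\sigma_0^2)z^2+\mathcal Lk(z)$ up to an arbitrary real affine function, and $\Pi E$ is the affine interpolant of $E$ at $0$ and $1$.

The term $\Pi E$ will be negligible. Suppose that $|E(0)|+|E(1)|\lesssim\varepsilon^2$ and that $E$ is uniformly bounded on the line $(\frac12)$. Omitting $\Pi E$ then changes (2.3), for fixed $x$ and all $t\le T$, by at most a multiple of

$$\int\frac{\min(1,\varepsilon^2(1+|u|))}{1+u^2}\,du\lesssim\varepsilon.\tag{7.2}$$

### 7.1 Lower bound for the whole surface

Let $V=C_1(\ell/\tau)^{1/2}$ and $k_V(y)=e^{-y^2}\sin(2Vy)/(\pi y)$. Then $|k_V^{(l)}(y)|\lesssim V^{l+1}e^{-y^2/2}$. For $0\le\operatorname{Re}z\le2$ and $|\operatorname{Im}z|\le V$,

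$$1-\mathcal Lk_V(z)=\frac1{2\sqrt\pi}\int_{|v|>2V}e^{(z+iv)^2/4}\,dv=O(e^{-V^2/4}).$$

For $q=\lambda,\gamma,\sigma^2$ let $j=0,1,2$, respectively, and put

$$\delta=cV^{-s-1-j},\qquad k=-\delta(-1)^jk_V^{(j)},\qquad\sigma^2=\sigma_0^2+2\delta\,\mathbf 1_{\{j=2\}}.$$

In (7.1) we can take $E(z)=\delta z^j(1-\mathcal Lk_V(z))$. The coefficients of $\Pi E$ are $o(\delta)$, so $q$ changes by an amount of order $\delta\sim V^{-s_q}$. For $q=\mu$ take $k(y)=cV^{-s}\cos(2Vy)e^{-y^2}$, $\sigma=\sigma_0$ and $E=\mathcal Lk$. The change in $\mu$ then has $L^2$-norm of order $V^{-s}$.

In all four cases the new triplet lies in $\mathcal G_s$ if $c$ is small. On the lines $(\frac12)$ and $(\frac32)$, the two cumulant functions differ by $O(V^2e^{-V^2/4})$ for $|\operatorname{Im}z|\le V$. For $|\operatorname{Im}z|>V$ and $t\in[\tau,T]$, both functions $e^{t\Psi}$ are $O(e^{-\tau\sigma_{\min}^2V^2/2})$.

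The difference of the integrands in (2.3) has no pole at $1$, so we may integrate along either line. For large $C_1$ we obtain

$$|\mathcal O(x,t)-\tilde{\mathcal O}(x,t)|\lesssim\varepsilon e^{-|x|/2},\qquad x\in\mathbb R,\quad t\in[\tau,T].$$

This proves Theorem 4.4(a).

### 7.2 Lower bound for maturities down to zero

We place an oscillation far away from the quoted strikes. Let $y_0=(\log\ell)/(2b_1)$ and $V=16\ell/y_0$. Let $\phi$ be the centred normal density of variance $y_0/V$. Keep $\sigma=\sigma_0$ and put

$$k(y)=cV^{-s}e^{-y_0}\cos(Vy)\,\big(\mathbf 1_{[y_0,y_0+1]}*\phi\big)(y),\qquad E=\mathcal Lk.$$

For $l\le s$ we have $|k^{(l)}(y)|\lesssim cV^{l-s}e^{-y_0}e^{-(y-y_0)^2}$. Since $V^{-s}e^{b_1y_0}\to0$, also $\sup|k|/\nu_0\to0$. So the new triplet lies in $\mathcal G_s$ for small $c$. The change in $\mu$ has $L^2$-norm of order $V^{-s}\sim(\ell/\log\ell)^{-s}$.

The transform of $k$ is

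$$E(z)=\frac c2V^{-s}e^{-y_0}\sum_\pm e^{y_0(z\pm iV)^2/(2V)}\int_{y_0}^{y_0+1}e^{(z\pm iV)y}\,dy.$$

It is uniformly bounded on the line $(\frac12)$. Now let $z=a-|u|/2+iu$ with $a\in[0,1]$, and write $v=|u|/V$. Since $3v^2-5v+3>0$,

$$|E(z)|\lesssim\exp\Big(-y_0V\big(\tfrac38v^2-\tfrac12v+\tfrac12\big)\Big)\le e^{-y_0V(1+v)/8}=\varepsilon^2e^{-y_0|u|/8}.\tag{7.3}$$

In particular, (7.2) applies. It remains to bound $\int_{(1/2)}e^{t\Psi_0}(e^{tE}-1)g_x\,dz$ for $0<t\le T$.

Move the contour to the wedge $z=\frac12-|u|/2+iu$. The region swept out meets the real axis only at $\frac12$, so no pole of $g_x$ or $\mathcal L\nu_0$ is crossed. In this region $\mathcal L\nu_0$ and $E$ are bounded, $\operatorname{Re}\Psi_0\le C-cu^2$, and $|g_x|\lesssim e^{|x||u|/2}$. The deformation is thus justified. By (7.3), the integral is $O(\varepsilon^2)$ for each fixed $x$, uniformly in $t$. This proves Theorem 4.4(b).

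### 7.3 Lower bound beyond the moment threshold

Choose the interior point $z_*$ of $I$ with $|z_*|>b$, and fix $b<b_1<b_2<b_3<|z_*|$. Put $\beta=|z_*|-b_3$ and $\beta'=|z_*|+b_3$. Throughout this subsection $u=\operatorname{Im}z$, and $c_0>0$ is a small constant.

*The base model.* We now define $\chi$ by $\mathcal L\chi(z)=\exp(1-\cos(c_0z))$. Then $\chi=c_0^{-1}\chi_1(\cdot/c_0)$ for a real function $\chi_1$ of integral one. Shifting the inversion contour shows that $\chi_1$ and its derivatives are $O(e^{-|y|})$. Hence $f(y)=e^{-b_1|y|}(1+O(c_0))$, and $f$ has the properties required above.

We have $\Psi_0=Q+\mathcal L\nu_0$, where the quadratic polynomial $Q$ is symmetric about $z_*$, and

$$|\mathcal L\nu_0(\tfrac12+iu)|\lesssim\exp(-e^{c_0|u|}/4).\tag{7.4}$$

We shall compose $Q$ with two changes of variable that have the same effect on both term structures.

*Two symmetric functions.* Define $V\sim\log\ell$ by $e^{c_0V}=8\ell$, and let

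$$\varphi(w):=e^{-2c_0V}\cos(c_0w)+\frac{e^{2c_0V}}{\cos(c_0w)}.$$

This function is even. On the imaginary axis it is real and satisfies:

- $\varphi(iu)\ge2$, with equality at a point $u_1\sim V$;
- $\varphi(iu)\ge8\ell$ for $|u|\le V$;
- $\varphi(iu)\ge\frac12e^{c_0(|u|-2V)}$ for all $u$.

Since $\cos(c_0(a+iu))=\cosh(c_0u)(1+O(c_0))$ for bounded $a$, a small $c_0$ ensures

$$|\varphi(a+iu)-\varphi(iu)|\le\varphi(iu)/4,\qquad|a|\le\beta'.$$

With $n=C_2\log V$, put

$$F(w):=\exp\Big(-n\varphi(w)-\operatorname{sgn}(z_*)\frac n{4\beta'}\int_0^w\varphi\Big),\qquad\delta(u):=\exp\Big(-\frac{\beta n}{4\beta'}\varphi(iu)\Big).$$

We fix $C_2$ so large that

$$\sup_u\,(1+|u|)^{s+5}\,\delta(u)^{1/2}\lesssim V^{-1}.\tag{7.5}$$

This is possible by the first property of $\varphi$ for $|u|\le4V$ and by the third for $|u|>4V$.

Note that $\operatorname{Re}\int_0^{a+iu}\varphi=\int_0^a\operatorname{Re}\varphi(a'+iu)\,da'$. For $w=a+iu$ with $|a|\le\beta'$ we therefore have

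$$e^{-2n\varphi(iu)}\le|F(w)|\le e^{-n\varphi(iu)/4}\le\delta(u).$$

If $w=z-z_*$ with $|\operatorname{Re}z|\le b_3$, then $a$ has the sign of $-z_*$ and $|a|\ge\beta$. In that case also $|F(-w)/F(w)|\le\delta(u)$. Define

$$\eta_j(z):=e^{(1-z_*)x_j}\big(F(w)e^{-x_jw}+F(-w)e^{x_jw}\big),\qquad w=z-z_*.$$

These functions are real on the real axis and symmetric about $z_*$. On $|\operatorname{Re}z|\le b_3$ they satisfy

$$\eta_j(z)=F(w)\,e^{(1-z)x_j}\big(1+O(\delta(u))\big),\qquad\frac{\eta_2(z)}{\eta_1(z)}=H(z)+O(\delta(u)).\tag{7.6}$$

*The changes of variable.* Let $\Phi_v$ be the flow, in complex time $v$, of the entire vector field $1/g_{x_1}$. On any fixed vertical strip it is defined and analytic as long as $|v|(1+|z|)^2$ is small, and $\Phi_v(z)-z=O(|v|(1+|z|)^2)$. It fixes $0$ and $1$. Away from these two points,

$$\int_z^{\Phi_v(z)}g_{x_1}=v,\qquad\int_z^{\Phi_v(z)}g_{x_2}=v\int_0^1H(\Phi_{av}(z))\,da.\tag{7.7}$$

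For $|\operatorname{Re}z|\le b_3$ consider the following equation in $h$:

$$\int_0^1H\big(\Phi_{a\eta_1(z)}(h)\big)\,da=\frac{\eta_2(z)}{\eta_1(z)}.$$

On a small disc of fixed radius about $z$, it has the form $H(h)-H(z)=O((1+u^2)\delta(u))$, and $|H(h)-H(z)|\sim|h-z|$. By (7.5) and Rouché's theorem it has a unique solution $h_1(z)$ in this disc. Put $h_2(z):=\Phi_{\eta_1(z)}(h_1(z))$.

Both maps are analytic and real on the real axis, and $h_l(z)-z=O((1+u^2)\delta(u))$ for $l=1,2$. By (7.7), away from $0$ and $1$,

$$\int_{h_1(z)}^{h_2(z)}g_{x_j}=\eta_j(z),\qquad j=1,2.\tag{7.8}$$

By Cauchy's estimate, $h_l'\to1$ uniformly on smaller strips. So $h_l$ has an analytic inverse on $|\operatorname{Re}z|\le b_2$. Since $\varphi(iu')\ge\varphi(iu)/2$ for $|u'-u|\le1$, we have on this strip

$$E_l:=Q\circ h_l^{-1}-Q=O\big((1+|u|)^3\delta(u)^{1/2}\big).$$

Laplace inversion on the lines $(\pm b_2)$ and (7.5) show that $E_l=\mathcal Lk_l$ for a real function $k_l$ whose derivatives of order $0,\dots,s$ are $O(V^{-1}e^{-b_2|y|})$. For small $\varepsilon$, the two triplets with volatility $\sigma_0$ and jump densities $\nu_0+k_l$ therefore lie in $\mathcal G_s$.

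*The prices are close.* Substitute $z\mapsto h_l(z)$ in the integral containing $E_l$, and differentiate (7.8). This gives

$$\int_{(1/2)}\big(e^{t(Q+E_2)}-e^{t(Q+E_1)}\big)g_{x_j}\,dz=\int_{(1/2)}e^{tQ}\eta_j'\,dz=\int_{(z_*)}e^{tQ}\eta_j'\,dz=0.\tag{7.9}$$

The last integral vanishes because its integrand is odd about $z_*$.

Replacing $Q$ by $\Psi_0$ on the left adds the integral of

$$\big(e^{t\mathcal L\nu_0}-1\big)\big(e^{t(Q+E_2)}-e^{t(Q+E_1)}\big)\,g_{x_j}.$$

Both brackets are bounded for $t\le T$. The first is $O(\varepsilon^2)$ for $|u|\ge V$ by (7.4). The second is $O(\varepsilon^2)$ for $|u|\le V$, because there $\varphi(iu)\ge8\ell$ and $n\to\infty$. For the same reason $E_l(0)$ and $E_l(1)$ are $O(\varepsilon^2)$. By (7.2), the prices of the two models at $x_1$ and $x_2$ differ by $O(\varepsilon)$, uniformly in $0<t\le T$.

*The jump densities are separated.* At $z_1=1+iu_1$, (7.6) gives $|\eta_1(z_1)|\gtrsim e^{-4n}=V^{-4C_2}$. By (7.8), the same lower bound holds for $|h_2(z_1)-h_1(z_1)|$. Put $z'=h_1(z_1)$. Since $|Q'(z_1)|\sim V$ and $h_2'\to1$,

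$$|E_1(z')-E_2(z')|=\big|Q(z_1)-Q(h_2^{-1}(z'))\big|\gtrsim V^{-4C_2}.$$

Let $m(y)=e^y(k_1-k_2)(y)$. We have $|m(y)|\lesssim e^{-(b_2-1)|y|}$ with $b_2>2$, and $|\operatorname{Re}z'-1|\le\frac12$. Hölder's inequality gives

$$V^{-4C_2}\lesssim\int e^{|y|/2}|m|\,dy\le\|m\|_{L^2}^{1/2}\Big(\int e^{2|y|/3}|m|^{2/3}\,dy\Big)^{3/4}\lesssim\|m\|_{L^2}^{1/2}.$$

Hence $\|m\|_{L^2}\gtrsim(\log\ell)^{-8C_2}$, which proves Theorem 4.4(c). □

## 8 Appendix: Proof of Proposition 3.1(b)

For some $\beta>1$, consider the Kou model

$$\Psi(z)=\frac{\sigma^2}2z(z-1)+\lambda\Big(\frac{\beta(\beta-1)}{(\beta-z)(\beta-1+z)}-1\Big).$$

Its jump density is $\kappa e^{-\beta y}$ for $y\ge0$ and $\kappa e^{(\beta-1)y}$ for $y<0$, where $\kappa=\lambda\beta(\beta-1)/(2\beta-1)$. Both $\Psi$ and $\eta(z):=e^{z(z-1)}$ are invariant under $z\mapsto1-z$.

Let $\Phi$ be the flow of $1/g_x$, as in Section 7.3. For small real $a$ put

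$$h(z):=\Phi_{a\eta(z)}(z),\qquad\Psi_a:=\Psi\circ h^{-1}.$$

On $|\operatorname{Re}z|\le\beta+3$ we have $h(z)-z=O(|a|e^{-u^2/2})$, where $u=\operatorname{Im}z$. So $\Psi_a$ is meromorphic on $|\operatorname{Re}z|\le\beta+2$, and its only poles are the simple real poles $h(\beta)$ and $h(1-\beta)$.

Outside fixed neighbourhoods of $\beta$ and $1-\beta$, we have $\Psi_a-\Psi=O(|a|e^{-u^2/4})$. Thus $\Psi_a-\Psi=\mathcal Lk$ on $0\le\operatorname{Re}z\le1$, with the real function

$$k(y)=\frac1{2\pi i}\int_{(1/2)}(\Psi_a-\Psi)(z)\,e^{-zy}\,dz.$$

For $y\ge0$, shift the contour to $\operatorname{Re}z=\beta+1$. The pole of $\Psi$ contributes $-\nu(y)$, and therefore

$$\nu(y)+k(y)=\kappa h'(\beta)e^{-h(\beta)y}+O\big(|a|e^{-(\beta+1)y}\big)>0$$

for small $a$. For $y<0$, shift to $\operatorname{Re}z=-\beta$ and argue in the same way.

Since $h$ fixes $0$ and $1$, we have $\mathcal Lk(0)=\mathcal Lk(1)=0$. So $\Psi_a$ belongs to a martingale model with volatility $\sigma$, intensity $\lambda$ and jump density $\nu+k$. These models are distinct, because the minimiser $h(\frac12)$ of $\Psi_a$ is strictly increasing in $a$.

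Finally, (7.7) gives $g_x(h)h'=g_x+a\eta'$. Hence, for all $t>0$,

$$\int_{(1/2)}e^{t\Psi_a}g_x\,dz=\int_{(1/2)}e^{t\Psi}g_x\,dz+a\int_{(1/2)}e^{t\Psi}\eta'\,dz.$$

The last integral vanishes by symmetry. By (2.3), all these models have the same prices at $x$. □
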